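\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[The Langevin limit of Metropolis-Hastings processes by coupling]{The Langevin diffusion as scaling limit of Metropolis-Hastings processes: a short coupling proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a Gibbs target on $\R^d$ and a Gaussian proposal of variance $\epsilon$, Choi showed that the Metropolis-Hastings processes of minimum type and of maximum type, sped up by $1/\epsilon$, have the same Langevin diffusion as their weak limit. We give a short proof under the same hypotheses. Each process shares all but a small fraction of its jumps with the proposal walk, which is a Brownian motion read along Poisson clocks. The remaining jumps add up to the Langevin drift and a small error, so Gronwall's inequality finishes the proof. Both processes and their convex combinations are treated at once, and no functional limit theorem or semigroup theory is used. The argument gives locally uniform convergence in probability under an explicit coupling.
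\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Metropolis-Hastings (MH) algorithm and the Langevin diffusion are two standard ways to sample from a Gibbs distribution $\mu$. Gelfand and Mitter \cite{GM91} showed that the first turns into the second when the proposed steps become small. The classical MH generator $M_1$ weights a symmetric proposal from $x$ to $y$ by $\min\{1,\mu(y)/\mu(x)\}$, and taking the maximum instead gives a second $\mu$-reversible generator $M_2$. The main theorem of Choi \cite[Theorem 3.1]{Choi19} states that, in fixed dimension, $M_1$ and $M_2$ have the same Langevin limit. There the case of $M_1$ is quoted from \cite{GM91}. The case of $M_2$ is reduced to convergence of generators by a theorem on cores and a semigroup approximation theorem. Convergence of generators is then obtained from three lemmas, which rest on an analysis of eight sign cases, four derivatives of the half-normal moment generating function, and the evaluation of truncated Gaussian integrals.

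The aim of this paper is to prove the whole theorem, restated as Theorem \ref{thm:main} below, by a shorter and more elementary argument. We compare the MH process with its own proposal walk. In one unit of rescaled time each makes about $\epsilon^{-1}$ jumps of size about $\epsilon^{1/2}$, and they disagree on only $\mathcal{O}(\epsilon^{-1/2})$ of these on average: $M_1$ omits some jumps and $M_2$ inserts some. The disagreements therefore have negligible fluctuations. Their mean is found by pairing the step $z$ with $-z$, and by detailed balance it is the same to leading order whether jumps are omitted or inserted. In this way one Taylor estimate replaces the three lemmas of \cite{Choi19}. It also removes the need for cores, semigroups, tightness, martingale problems or invariance principles. The tools that remain are the variance formula for Poisson integrals and the inequalities of Doob and Gronwall.

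The ingredients have precedents. Mattingly, Pillai and Stuart \cite{MPS12} and Pillai, Stuart and Thi\'ery \cite{PST14} derive diffusion limits of MH chains from a drift-martingale decomposition, an invariance principle and the continuous dependence of the limit on its additive noise. Driving a Metropolized scheme and a diffusion by one Brownian motion is the basis of the strong error bounds of Bou-Rabee and Vanden-Eijnden \cite{BV10} and Fathi and Stoltz \cite{FS15}. Closest in method are Gao, Kirkpatrick, Marzuola, Mattingly and Newhall \cite[Theorem 2.1]{GKMMN18}, who use such a coupling and Gronwall's inequality for the classical discrete-time MH chain of a spin system, computing the drift from an explicit Gaussian integral. Our argument differs in two respects. We write omitted and inserted jumps as one signed Poisson integral, which covers $M_2$ although it is not an accept-reject scheme, and we obtain the drift by symmetry alone. The symmetry in question is the balancing condition of Zanella \cite{Z20}. For jump processes built from balancing functions, Livingstone, Vasdekis and Zanella \cite[Theorem 4.1]{LVZ25} prove a Langevin limit under their own hypotheses. Our contribution is thus the proof rather than the limit theorem.

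Section \ref{sec:prelim} defines the generators and states the fact about Poisson integrals that we need. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metropolis-Hastings generators: a common form for $M_1$ and $M_2$}

Let $\mu$ be a positive density on $\R^d$. Let $q$ be a symmetric probability measure on $\R^d$, the law of a proposed step. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product.

\begin{definition}[The two MH generators]\label{def:M}
For $\psi:\R\to\R$ and bounded measurable $f$, put
\begin{equation}\label{eq:gen}
M_\psi f(x):=\int \big(f(x+z)-f(x)\big)\,s(x,z)\,q(\dd z),\qquad
s(x,z):=\exp\psi\Big(\log\frac{\mu(x+z)}{\mu(x)}\Big).
\end{equation}
The first MH generator $M_1$ corresponds to $\psi(a)=\min\{a,0\}$, and the second MH generator $M_2$ to $\psi(a)=\max\{a,0\}$.
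\end{definition}

Thus $s(x,z)$ is the minimum, respectively the maximum, of $1$ and $\mu(x+z)/\mu(x)$. We shall use only three properties, which both choices of $\psi$ plainly have:
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad |\psi(a)-\psi(a')|\leq|a-a'|,\qquad \psi(a)-\psi(-a)=a.
\end{equation}
The last one expresses detailed balance.

\subsection{Poisson integrals}\label{subsec:poisson}

Let $\Pi$ be a Poisson point process on $(0,\infty)\times E$ with intensity $\dd r\,n(\dd v)$, where $n$ is $\sigma$-finite, and let $X_0$ be independent of $\Pi$. Consider the filtration generated by $X_0$ and the points of $\Pi$ up to the current time. Suppose that $H(r,v)$ is predictable and $\R^d$-valued, and that $|H(r,\cdot)|$ is bounded by a fixed deterministic function in $L^1(n)\cap L^2(n)$. Then
\[
R(t):=\sum_{(r,v)\in\Pi,\ r\leq t}H(r,v)-\int_0^t\!\!\int_E H(r,v)\,n(\dd v)\,\dd r
\]
is a martingale with $\E|R(t)|^2=\E\int_0^t\int_E|H|^2\,\dd n\,\dd r$, see \cite[Chapter II, Section 3]{IW89}. By Doob's inequality,
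\begin{equation}\label{eq:doob}
\E\sup_{t\leq\tau}|R(t)|^2\leq 4\,\E\int_0^\tau\!\!\int_E|H(r,v)|^2\,n(\dd v)\,\dd r.
\end{equation}

\section{Main results: the common Langevin limit of $M_1$ and $M_2$}\label{sec:main}

We work in the setting of \cite{Choi19}. Fix a dimension $d$, a temperature $T>0$ and the Gibbs target $\mu\propto e^{-U/T}$, where $U:\R^d\to\R$ satisfies the following.

\begin{assumption}\label{assumpt:U}
$U\in C^1(\R^d)$, and $\nabla U$ is bounded and globally Lipschitz.
\end{assumption}

For $\epsilon\in(0,1]$, let $q=q_\epsilon$ be the law of
\[
Z:=\sqrt{\epsilon}\,\xi\,e_I,
\]
where $\xi$ is standard normal, $I$ is uniform on $\{1,\dots,d\}$ and independent of $\xi$, and $e_1,\dots,e_d$ is the standard basis. The resulting generators are denoted by $M_\psi^\epsilon$, $M_1^\epsilon$ and $M_2^\epsilon$.

Put $V:=U/T$, and let $K\geq1$ bound both $|\nabla V|$ and the Lipschitz constant of $\nabla V$. Under \eqref{eq:psi},
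\begin{equation}\label{eq:sbound}
|\log s(x,z)|=\big|\psi\big(V(x)-V(x+z)\big)\big|\leq K|z|.
\end{equation}
The total jump rate is therefore at most $\E e^{K|Z|}<\infty$, and $M_\psi^\epsilon$ generates a non-explosive Markov jump process $X^{M_\psi^\epsilon}$. We write $\Rightarrow$ for weak convergence in the Skorohod space $D([0,\infty),\R^d)$.

\begin{theorem}[Langevin limit of $M_1^\epsilon$ and $M_2^\epsilon$]\label{thm:main}
Let Assumption \ref{assumpt:U} hold, and start $X^{M_1^\epsilon}$ and $X^{M_2^\epsilon}$ from a random vector $X_0$ whose law is arbitrary and does not depend on $\epsilon$. Let $X$ be the solution of
\begin{equation}\label{eq:sde}
X(t)=X_0+\int_0^t b(X(r))\,\dd r+\frac{W(t)}{\sqrt d},\qquad b:=-\frac{\nabla U}{2Td},
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$ independent of $X_0$. Then, as $\epsilon\to0$,
\[
X^{M_1^\epsilon}(\cdot/\epsilon)\Rightarrow X\qquad\text{and}\qquad X^{M_2^\epsilon}(\cdot/\epsilon)\Rightarrow X.
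\]
Moreover, for $j=1,2$ the process $X^{M_j^\epsilon}$ can be coupled with $X$ so that, for every $\tau>0$,
\begin{equation}\label{eq:ucp}
\sup_{t\leq\tau}\big|X^{M_j^\epsilon}(t/\epsilon)-X(t)\big|\to0\quad\text{in probability}.
\end{equation}
\end{theorem}

The proof sees $\psi$ only through \eqref{eq:psi}. It therefore also gives the statement on convex combinations in \cite[Corollary 3.1]{Choi19}, and the same statement for every monotone balancing function.

\begin{corollary}\label{cor:main}
The conclusions of Theorem \ref{thm:main} hold for the process with generator $\alpha M_1^\epsilon+(1-\alpha)M_2^\epsilon$, for each $\alpha\in[0,1]$. More generally, they hold when the weight in \eqref{eq:gen} is $s(x,z)=g(\mu(x+z)/\mu(x))$, where $g:(0,\infty)\to(0,\infty)$ is nondecreasing, $g(1)=1$ and $g(t)=t\,g(1/t)$ for all $t>0$.
\end{corollary}

\section{Proofs of main results}\label{sec:proof}

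\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proofmain}

Fix any $\psi$ satisfying \eqref{eq:psi}. We use two lemmas, proved in Sections \ref{subsubsec:step} and \ref{subsubsec:walk}. The first gives the mean and the variance of the omitted and inserted jumps.

\begin{lemma}\label{lem:step}
Let $b_\epsilon(x):=\epsilon^{-1}\E\big[Z\,(s(x,Z)-1)\big]$ and $C:=K^2\,\E\big[|\xi|^3e^{K|\xi|}\big]<\infty$. For all $x\in\R^d$ and $\epsilon\in(0,1]$,
\[
|b_\epsilon(x)-b(x)|\leq C\sqrt\epsilon,\qquad
\epsilon^{-1}\E\big[|Z|^2\,|s(x,Z)-1|\big]\leq C\sqrt\epsilon.
\]
\end{lemma}

The second builds the sped-up proposal walk out of $W$. Put $h:=\epsilon d$, and let $N_1,\dots,N_d$ be Poisson processes of rate $1/h$, independent of each other and of $(X_0,W)$. Define $S=(S_1,\dots,S_d)$ by
\[
S_i(t):=W_i\big(hN_i(t)\big)/\sqrt d.
\]

\begin{lemma}\label{lem:walk}
The times and sizes $(r,z)$ of the jumps of $S$ form a Poisson point process with intensity $\epsilon^{-1}\dd r\,q_\epsilon(\dd z)$. For every $\tau>0$, $\sup_{t\leq\tau}|S(t)-W(t)/\sqrt d|\to0$ in probability as $\epsilon\to0$.
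\end{lemma}

We now prove the theorem, constructing the MH process by the usual device of Poisson thinning. Give each jump $(r,z)$ of $S$ an independent mark $u$, uniform on $(0,1]$. Add an independent Poisson point process with intensity $\epsilon^{-1}\dd r\,q_\epsilon(\dd z)\,\dd u$ on $\{u>1\}$. Together these points form a Poisson point process $\Pi$ on $(0,\infty)\times\R^d\times(0,\infty)$ with intensity $\epsilon^{-1}\dd r\,q_\epsilon(\dd z)\,\dd u$, independent of $X_0$. With sums running over the points $(r,z,u)$ of $\Pi$, we have $S(t)=\sum_{r\leq t}z\,\mathbf 1\{u\leq1\}$, and we define
\[
Y(t):=X_0+\sum_{r\leq t}z\,\mathbf 1\{u\leq s(Y(r-),z)\}.
\]
By \eqref{eq:sbound}, only points with $u\leq e^{K|z|}$ can contribute. These arrive at a finite rate, so the formula defines $Y$ one point at a time. From state $x$, the process $Y$ makes a jump in $\dd z$ at rate $\epsilon^{-1}s(x,z)\,q_\epsilon(\dd z)$. Hence $Y$ has the law of $X^{M_\psi^\epsilon}(\cdot/\epsilon)$.

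The difference between the two processes is
\[
Y(t)-X_0-S(t)=\sum_{r\leq t}H(r,z,u),\qquad
H(r,z,u):=z\,\big(\mathbf 1\{u\leq s(Y(r-),z)\}-\mathbf 1\{u\leq1\}\big).
\]
The integrand $H$ is predictable for the filtration of $X_0$ and $\Pi$, and $|H|\leq|z|\,\mathbf 1\{u\leq e^{K|z|}\}$, so Section \ref{subsec:poisson} applies. Integrating out the mark gives
\[
\int_0^\infty H\,\dd u=z\,\big(s(Y(r-),z)-1\big),\qquad
\int_0^\infty|H|^2\,\dd u=|z|^2\,\big|s(Y(r-),z)-1\big|.
\]
These are the two integrands in Lemma \ref{lem:step}. By that lemma and \eqref{eq:doob},
\begin{equation}\label{eq:decomp}
Y(t)=X_0+\int_0^t b_\epsilon(Y(r))\,\dd r+S(t)+R(t),\qquad
\E\sup_{t\leq\tau}|R(t)|^2\leq4C\tau\sqrt\epsilon.
\end{equation}

Now subtract \eqref{eq:sde} from \eqref{eq:decomp}. This step is pathwise, so $W$ need not be adapted to the filtration just used. Since $|b_\epsilon-b|\leq C\sqrt\epsilon$ and $b$ is $K$-Lipschitz,
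\[
|Y(t)-X(t)|\leq Ct\sqrt\epsilon+|R(t)|+\big|S(t)-W(t)/\sqrt d\big|+K\int_0^t|Y(r)-X(r)|\,\dd r.
\]
All paths are locally bounded, so Gronwall's inequality yields
\[
\sup_{t\leq\tau}|Y(t)-X(t)|\leq e^{K\tau}\Big(C\tau\sqrt\epsilon+\sup_{t\leq\tau}|R(t)|+\sup_{t\leq\tau}\big|S(t)-W(t)/\sqrt d\big|\Big).
\]
The right-hand side tends to $0$ in probability by \eqref{eq:decomp} and Lemma \ref{lem:walk}, which proves \eqref{eq:ucp}. Locally uniform convergence implies Skorohod convergence. Hence $Y\to X$ in probability in $D([0,\infty),\R^d)$, and in particular $Y\Rightarrow X$. \qed

\subsubsection{Proof of Lemma \ref{lem:step}}\label{subsubsec:step}

Put $p:=\log s(x,Z)=\psi(V(x)-V(x+Z))$ and $A:=-\langle\nabla V(x),Z\rangle$. Then $|p|\leq K|Z|$ by \eqref{eq:sbound}. Also $|p-\psi(A)|\leq K|Z|^2/2$, because $\psi$ is $1$-Lipschitz and $\nabla V$ is $K$-Lipschitz. From $|e^p-1|\leq|p|e^{|p|}$ and $|e^p-1-p|\leq p^2e^{|p|}/2$ we get
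\[
|s(x,Z)-1|\leq K|Z|e^{K|Z|},\qquad |s(x,Z)-1-\psi(A)|\leq K^2|Z|^2e^{K|Z|}.
\]
Since $|Z|=\sqrt\epsilon\,|\xi|$ and $\epsilon\leq1$, we have $K^2\,\E[|Z|^3e^{K|Z|}]\leq C\epsilon^{3/2}$. This proves the second inequality of the lemma, and shows that $|b_\epsilon(x)-\epsilon^{-1}\E[Z\psi(A)]|\leq C\sqrt\epsilon$. Finally, $(Z,A)$ has the same law as $(-Z,-A)$, and $Z$ has covariance matrix $(\epsilon/d)\,\mathrm{Id}$. So by \eqref{eq:psi},
\[
\E[Z\psi(A)]=\tfrac12\,\E\big[Z\,(\psi(A)-\psi(-A))\big]=\tfrac12\,\E[ZA]=-\frac{\epsilon}{2d}\nabla V(x)=\epsilon\,b(x),
\]
which proves the first inequality. \qed

\subsubsection{Proof of Lemma \ref{lem:walk}}\label{subsubsec:walk}

The coordinates of $S$ are independent, and $S_i$ jumps at rate $1/(\epsilon d)$. Its jump sizes $(W_i(kh)-W_i((k-1)h))/\sqrt d$, $k\geq1$, are independent centered normal variables of variance $h/d=\epsilon$, independent of $N_i$. This gives the first claim.

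The martingale $hN_i(t)-t$ has variance $ht$, so by Doob's inequality
\[
\delta_\epsilon:=\max_{i\leq d}\,\sup_{t\leq\tau}|hN_i(t)-t|\to0\quad\text{in probability}.
\]
Let $w$ be the modulus of continuity of $W$ on $[0,\tau+1]$. On the event $\{\delta_\epsilon\leq1\}$ we have $\sup_{t\leq\tau}|S(t)-W(t)/\sqrt d|\leq w(\delta_\epsilon)$. As $w(0+)=0$ almost surely, the second claim follows. \qed

\begin{rk}
Although we did not need it, the convergence of generators established in \cite[Section 4.1]{Choi19} is also immediate from Lemma \ref{lem:step}. For $f\in C_c^\infty(\R^d)$, write $s=1+(s-1)$ in \eqref{eq:gen} and expand $f$ to get, uniformly in $x$,
\begin{align*}
\epsilon^{-1}M_\psi^\epsilon f(x)&=\epsilon^{-1}\E[f(x+Z)-f(x)]+\langle b_\epsilon(x),\nabla f(x)\rangle+\mathcal O\big(\epsilon^{-1}\E[|Z|^2|s(x,Z)-1|]\big)\\
&=\frac1{2d}\Delta f(x)+\langle b(x),\nabla f(x)\rangle+\mathcal O(\sqrt\epsilon).
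\end{align*}
\end{rk}

\subsection{Proof of Corollary \ref{cor:main}}

The convex combination is the case $g(t)=\alpha\min\{1,t\}+(1-\alpha)\max\{1,t\}$, which has the stated properties. For general $g$, put $\psi(a):=\log g(e^a)$. Then $\psi(0)=0$ and $\psi(a)-\psi(-a)=a$. Both $\psi(a)$ and $a-\psi(a)=-\psi(-a)$ are nondecreasing in $a$, so $\psi$ is $1$-Lipschitz (compare \cite[Lemma 2.1]{LVZ25}, where monotonicity is used in the same way to bound $g$). Thus \eqref{eq:psi} holds, and Section \ref{subsec:proofmain} applies. \qed

\end{document}
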